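\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,hyperref}
\newtheorem*{mttheorem}{Theorem}
\newtheorem*{mtdefinition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\negl}{\operatorname{negl}}
\newcommand{\cD}{\underline{D}}
\newcommand{\fp}{\,\|\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Negligible catalysts and the second argument\\ of the computational relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The computational relative entropy of Meyer et al.\ is the Stein exponent reached on polynomially many copies by polynomial-size quantum circuits without quantum advice. It is unchanged when its first argument is replaced by a computationally indistinguishable state. We ask whether the same holds for the second argument, provided that it dominates the first up to a polynomial factor. For classical distributions we prove that it does. For quantum states it fails, without any hardness assumption and even for exponentially small perturbations. We construct dominated pairs whose computational relative entropy is $\log 2$ and whose Umegaki relative entropy is any larger constant. A catalyst exponentially close to the all-zero state closes this gap up to any prescribed inverse polynomial, and no negligible perturbation can push a dominated pair beyond the Umegaki value. Computationally indistinguishable replacements can. Assuming that learning parity with noise is quantum-hard, we construct states $\rho\le2\sigma$ and a state $\tilde\sigma$, indistinguishable from $\sigma$ on polynomially many copies, such that the computational relative entropy of $\rho$ with respect to $\tilde\sigma$ is infinite. Both counterexamples are built from Haar-random states. The case of efficiently preparable quantum states remains open.
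\end{abstract}

Computational information theory treats negligible differences of probabilities as invisible. Hypothesis testing, on the other hand, is concerned with the logarithms of probabilities that are themselves negligible. The two viewpoints meet in the \emph{computational relative entropy} $\cD(\rho_n\fp\sigma_n)$ of Meyer, Raza, Rizzo, Leone, Jerbi and Eisert~\cite{meyer}. It is the best exponent with which an efficient test can reject polynomially many copies of $\sigma_n$ while accepting those of $\rho_n$.

A central result of Ref.~\cite{meyer} is \emph{computational smoothing}: $\cD$ does not change when $\rho_n$ is replaced by a computationally indistinguishable state. The second argument is left untouched. In applications this argument is the reference, such as a thermal state, a free state or a source of noise, and it is never known exactly. We therefore ask:
\begin{quote}
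If no efficient observer can tell $\sigma_n$ from $\tilde\sigma_n$, is $\cD(\rho_n\fp\sigma_n)$ equal to $\cD(\rho_n\fp\tilde\sigma_n)$?
\end{quote}
There is a trivial obstruction. For a bit with $p(1)=1$, $q(1)=2^{-n}$ and $\tilde q(1)=0$, the two exponents are $n\log2$ and $\infty$. Here the first argument lives on an event to which the second gives negligible weight. We exclude this by requiring that the second argument dominate the first up to a polynomial factor.

With this proviso, the answer is yes for classical distributions and no for quantum states. The difference is caused by interference. On many copies, the amplitude for wrongly accepting $\sigma_n$ is extremely small. A second branch of the computation can cancel it even if that branch has negligible amplitude. Such a branch may use a component of the input that is almost never present, or rely on guessing a cryptographic key. Neither resource gives a noticeable distinguishing advantage, yet both can change the error exponent by an arbitrary amount.

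\subsection*{Related works}
The definition of $\cD$ regularizes a single-shot quantity of Munson et al.~\cite{munson}. Other divergences based on efficient measurements are studied in Ref.~\cite{yanguez}. Meyer et al.\ show that states of polynomial complexity cannot act as catalysts for $\cD$, whereas a Haar-random state can yield a gain of at least $\log 2$. We show that the first statement does not survive an exponentially small error in the catalyst.

Our classical theorem is an error-exponent relative of the dense model theorem~\cite{greentao,rttv}, and its hypothesis is known there as pseudodensity (see Ref.~\cite{im}). Reductions from many samples to one sample for efficient distinguishers also appear in Ref.~\cite{mpv}. The closest quantum result is due to Chen et al.~\cite{cclvw}. They refute the quantum dense model theorem by observing that a pseudorandom pure state dominates no state but itself. Their notion of indistinguishability concerns a single copy, and a swap test distinguishes their two reference states. Their example therefore does not address the question above. Our reference states stay indistinguishable on polynomially many copies, and in the first construction they are exponentially close in trace norm.

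Hiai, Mosonyi and Hayashi~\cite{hmh} studied how an imposed symmetry of the measurements lowers error exponents. Bunth and Vrana~\cite{bv} studied how quantum reference frames~\cite{brs}, supplied at a given rate, restore strong converse exponents. In our setting the symmetry has to be derived from a gate count, and the reference frame is exponentially close to the vacuum. The phase symmetry of a Haar-random state has been used with additive error in quantum cryptography~\cite{ccs,gz}. We need it with multiplicative error, which we obtain from Werner's cloning bound~\cite{werner}.

Our second construction uses linear combinations of unitaries~\cite{cw}, exact cancellation as in Ref.~\cite{fghp}, and the related-key security of encryption based on learning parity with noise (LPN)~\cite{ahi}. The idea that one unlikely guess can break many independent instances comes from counterexamples to hardness amplification~\cite{djmw,biksw}; see also Ref.~\cite{viola}.

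\section{Technical contributions}
We use the model of Ref.~\cite{meyer}. States live on $\poly(n)$ qubits. An \emph{efficient test} is a non-uniform circuit of polynomially many arbitrary two-qubit gates with ancillas in the all-zero state $\zero$. In particular, it has no quantum advice. We write $\sigma_n\approx_c\tilde\sigma_n$ if every efficient test on polynomially many copies has negligible advantage. The symbols $\simeq$ and $\lesssim$ denote equality and order up to negligible terms.

\begin{mtdefinition}[Domination]
The state $\sigma_n$ \emph{dominates} $\rho_n$ if $\rho_n\le K\sigma_n$ for a polynomial $K=K(n)\ge1$. It \emph{computationally dominates} $\rho_n$ if there is a polynomial $K\ge1$ such that every efficient single-copy test $\Lambda$ satisfies
\begin{equation}
\Tr[\Lambda\rho_n]\le K\Tr[\Lambda\sigma_n]+\negl(n).
\end{equation}
\end{mtdefinition}

\subsection{Smoothing of the second argument for classical distributions}
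For classical distributions, the weaker of the two conditions suffices. The tests are still quantum circuits, and a quantum catalyst may be present.

\begin{mttheorem}[Theorem~\ref{thm:classical}]
Let $p_n,q_n,\tilde q_n$ be classical distributions such that $q_n$ computationally dominates $p_n$ and $q_n\approx_c\tilde q_n$. Let $\tau_n$ be a state negligibly close to $\zero$ in trace norm. Then
\[
\cD(p_n\fp\tilde q_n)\simeq\cD(p_n\fp q_n)\simeq\cD(p_n\otimes\tau_n\fp q_n\otimes\tau_n).
\]
\end{mttheorem}

\subsection{Negligible catalysts}
Our first counterexample is a single qubit, encoded in the presence or absence of a complicated $n$-qubit state $\psi_n$. Define an isometry by
\begin{equation}\label{eq:V}
V\ket0=\ket0\ket{0^n},\qquad V\ket1=\ket1\ket{\psi_n}.
\end{equation}
For a fixed qubit state $\sigma_*$ with $F:=\bra1\sigma_*\ket1\in(0,1)$, put
\begin{equation}\label{eq:pair}
\rho_n=V\proj1V^\dagger,\qquad \sigma_n=V\sigma_*V^\dagger .
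\end{equation}
The Umegaki relative entropy of this pair is $D_*:=-\bra1\log\sigma_*\ket1$. It is strictly larger than $-\log F$ unless $\sigma_*$ is diagonal.

\begin{mttheorem}[Proposition~\ref{prop:value} and Theorem~\ref{thm:catalyst}]
There are states $\psi_n$ such that, for every $\sigma_*$ as above and every integer $c\ge1$, the following holds.
\begin{enumerate}
\item[(i)] The state $\sigma_n$ computationally dominates $\rho_n$, and $\cD(\rho_n\fp\sigma_n)\simeq-\log F$.
\item[(ii)] There is a pure state $\tau_n$ on $\poly(n)$ qubits, with $\|\tau_n-\zero\|_1\le e^{-n^c}$ for large $n$, such that
\[
\cD(\rho_n\otimes\tau_n\fp\sigma_n\otimes\tau_n)\gtrsim D_*-n^{-c},\qquad
\cD(\rho_n\otimes\zero\fp\sigma_n\otimes\tau_n)\gtrsim D_*-n^{-c}.
\]
If $\sigma_*$ is pure, both quantities are infinite.
\end{enumerate}
\end{mttheorem}

Take for instance $\sigma_*=(1-\lambda)\proj++\lambda\proj-$ with $0<\lambda<1/2$. Then $\rho_n\le\sigma_n/\lambda$. Replacing the second argument $\sigma_n\otimes\zero$ by the exponentially close state $\sigma_n\otimes\tau_n$ moves $\cD$ from $\log2$ to $-\frac12\log(\lambda(1-\lambda))$, up to $n^{-c}$. This answers our question in the negative. For $\lambda=0$, computational domination still holds and the value jumps from $\log 2$ to $\infty$.

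Part (i) expresses a superselection rule. An efficient test cannot create copies of $\psi_n$, so it cannot make branches that lack some copies interfere with the branch that has all of them. In part (ii), a negligible component of the catalyst supplies the missing copies. For dominated pairs, the resulting jump is essentially as large as possible.

\begin{mttheorem}[Theorem~\ref{thm:ceiling}]
For arbitrary states such that $\sigma_n$ dominates $\rho_n$ and $\|\sigma_n-\tilde\sigma_n\|_1$ is negligible, we have $\cD(\rho_n\fp\tilde\sigma_n)\lesssim D(\rho_n\fp\sigma_n)$.
\end{mttheorem}

\subsection{An infinite jump under domination}
One might hope that this last bound extends from negligible trace distance to computational indistinguishability. Under a standard assumption, no finite bound does.

\begin{mttheorem}[Theorem~\ref{thm:lpn}]
Assume that LPN is hard for non-uniform polynomial-size quantum circuits. Then there are states with $\rho_n\le2\sigma_n$ and $\sigma_n\approx_c\tilde\sigma_n$ such that
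\[
\cD(\rho_n\fp\sigma_n)\simeq D(\rho_n\fp\sigma_n)=\log2,\qquad\text{but}\qquad\cD(\rho_n\fp\tilde\sigma_n)=\infty .
\]
\end{mttheorem}

The cancelling branch now guesses one short key that decrypts all copies at once. The difficulty is that the copies are independent and identically distributed, so a key common to all of them could be hard-wired into a distinguisher. We give each copy its own key and write that key in an alphabet of Haar-random states. Swap tests then reveal the differences between the keys, while the keys themselves stay hidden from non-uniform circuits.

\section{Applications}
\subsection{Gaps that smoothing does not explain}
The separations between $D$ and $\cD$ in Ref.~\cite{meyer} come from the bound $\cD(\rho_n\fp\sigma_n)\lesssim D(\tilde\rho_n\fp\sigma_n)$ for $\tilde\rho_n\approx_c\rho_n$. This method is incomplete, even for dominated pairs. For the pair~\eqref{eq:pair}, no choice of $\tilde\rho_n$ improves on $D_*$, while the true value is $-\log F$ (Corollary~\ref{cor:incomplete}).

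\subsection{Dephasing and R\'enyi divergences}
Dephasing one qubit lowers $D$ by at most $\log2$ if it leaves the second argument invariant. Under the LPN assumption, such a dephasing can lower $\cD$ from $\infty$ to $0$. Under the same assumption, the upper bounds on $\cD$ by computational two-outcome measured R\'enyi divergences of order $\alpha>1$~\cite{meyer} need not become tight as $\alpha\downarrow1$, even when the max-relative entropy is at most $\log2$ (Corollary~\ref{cor:renyi}).

\section{Conclusions and outlook}
The two arguments of the computational relative entropy behave differently. The first matters only up to computational indistinguishability. Under domination the same is true of the second in the classical theory, but in the quantum theory its exponentially small components can determine the exponent. Two questions remain.

\paragraph*{Efficiently preparable states.}
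Both counterexamples use Haar-random states. We do not know whether smoothing of a dominating second argument can fail when all three states have polynomial complexity.

\paragraph*{Quantum advice.}
Quantum advice would supply the reference frame in the first construction and the alphabet in the second. Our question is open for the variant of $\cD$ that allows such advice.

\begin{thebibliography}{99}
\bibitem{meyer} J.~J. Meyer, A. Raza, J. Rizzo, L. Leone, S. Jerbi and J. Eisert, \emph{Computational relative entropy}, arXiv:2509.20472.
\bibitem{munson} A. Munson et al., \emph{Complexity-constrained quantum thermodynamics}, PRX Quantum \textbf{6}, 010346 (2025).
\bibitem{yanguez} \'A. Y\'ang\"uez, T.~A. Hahn and J. Kochanowski, \emph{Efficient quantum measurements: computational max- and measured R\'enyi divergences and applications}, preprint (2025).
\bibitem{greentao} B. Green and T. Tao, \emph{The primes contain arbitrarily long arithmetic progressions}, Ann. Math. \textbf{167}, 481 (2008).
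\bibitem{rttv} O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan, \emph{Dense subsets of pseudorandom sets}, FOCS (2008).
\bibitem{im} R. Impagliazzo and S. McGuire, \emph{Comparing computational entropies below majority}, arXiv:2011.06166.
\bibitem{mpv} C. Marcussen, A. Putterman and S. Vadhan, \emph{Characterizing the distinguishability of product distributions through multicalibration}, CCC (2025).
\bibitem{cclvw} Y.-H. Chen, K.-M. Chung, C.-Y. Lai, S.~P. Vadhan and X. Wu, \emph{Computational notions of quantum min-entropy}, arXiv:1704.07309.
\bibitem{hmh} F. Hiai, M. Mosonyi and M. Hayashi, \emph{Quantum hypothesis testing with group symmetry}, arXiv:0904.0704.
\bibitem{bv} G. Bunth and P. Vrana, \emph{Equivariant relative submajorization}, arXiv:2108.13217.
\bibitem{brs} S.~D. Bartlett, T. Rudolph and R.~W. Spekkens, \emph{Reference frames, superselection rules, and quantum information}, Rev. Mod. Phys. \textbf{79}, 555 (2007).
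\bibitem{ccs} B. Chen, A. Coladangelo and O. Sattath, \emph{The power of a single Haar random state}, Eurocrypt (2025).
\bibitem{gz} E. Goldin and M. Zhandry, \emph{Translating between the common Haar random state model and the unitary model}, Crypto (2025).
\bibitem{werner} R.~F. Werner, \emph{Optimal cloning of pure states}, Phys. Rev. A \textbf{58}, 1827 (1998).
\bibitem{cw} A.~M. Childs and N. Wiebe, \emph{Hamiltonian simulation using linear combinations of unitary operations}, Quantum Inf. Comput. \textbf{12}, 901 (2012).
\bibitem{fghp} S. Fenner, F. Green, S. Homer and R. Pruim, \emph{Determining acceptance possibility for a quantum computation is hard for the polynomial hierarchy}, Proc. R. Soc. A \textbf{455}, 3953 (1999).
\bibitem{ahi} B. Applebaum, D. Harnik and Y. Ishai, \emph{Semantic security under related-key attacks and applications}, ICS (2011).
\bibitem{djmw} Y. Dodis, A. Jain, T. Moran and D. Wichs, \emph{Counterexamples to hardness amplification beyond negligible}, TCC (2012).
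\bibitem{biksw} S. Badrinarayanan, Y. Ishai, D. Khurana, A. Sahai and D. Wichs, \emph{Refuting the dream XOR lemma via ideal obfuscation and resettable MPC}, ITC (2022).
\bibitem{viola} E. Viola, \emph{The dream XOR lemma is false}, ECCC TR26-096 (2026).
\bibitem{mps} C. Sch\"on, E. Solano, F. Verstraete, J.~I. Cirac and M.~M. Wolf, \emph{Sequential generation of entangled multiqubit states}, Phys. Rev. Lett. \textbf{95}, 110503 (2005).
\bibitem{frenkel} P.~E. Frenkel, \emph{Integral formula for quantum relative entropy implies data processing inequality}, Quantum \textbf{7}, 1102 (2023).
\bibitem{ht} C. Hirche and M. Tomamichel, \emph{Quantum R\'enyi and $f$-divergences from integral representations}, Commun. Math. Phys. \textbf{405}, 208 (2024).
\bibitem{bs} Z. Brakerski and O. Shmueli, \emph{(Pseudo) random quantum states with binary phase}, TCC (2019).
\bibitem{mele} A.~A. Mele, \emph{Introduction to Haar measure tools in quantum information}, Quantum \textbf{8}, 1340 (2024).
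\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\begin{center}
\begin{tabular}{ll}
Symbol & Description\\\midrule
$D$, $\cD$ & Umegaki and computational relative entropy (natural logarithms)\\
$R_{\epsilon,\ell,k}$ & Exponent at fixed error, gate count and number of copies (Eq.~\eqref{eq:def})\\
$\zero$ & All-zero state on the appropriate number of qubits\\
$V$ & Encoding of a qubit into a flag and a payload (Eq.~\eqref{eq:V})\\
$F$, $D_*$ & $\bra1\sigma_*\ket1$ and $-\bra1\log\sigma_*\ket1$\\
$|x|$ & Hamming weight of a bit string
\end{tabular}
\end{center}

\section{Polynomial regularization}
We drop the index $n$ in proofs, and all inequalities are meant for sufficiently large $n$. A test of \emph{complexity} $G$ appends zero ancillas, applies at most $G$ two-qubit gates and accepts if a chosen set of qubits reads zero. We identify it with its effect $\Lambda$. Ref.~\cite{meyer} defines
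\begin{equation}\label{eq:def}
\begin{split}
R_{\epsilon,\ell,k}(n)&=-n^{-k}\log\min\big\{\Tr[\Lambda\sigma_n^{\otimes n^k}]\ :\ \Tr[\Lambda\rho_n^{\otimes n^k}]\ge1-\epsilon,\ \Lambda\text{ has complexity }n^{k\ell}\big\},\\
\cD(\rho_n\fp\sigma_n)&=\lim_{\epsilon\to0}\ \lim_{\ell\to\infty}\ \liminf_{k\to\infty}\ R_{\epsilon,\ell,k}.
\end{split}
\end{equation}
The limits are order limits for the comparison of functions at all large $n$. We only use that they preserve such comparisons, and that a bound with error $n^{-c}$ for every $c$ is a bound up to negligible terms. We quote two results of Ref.~\cite{meyer}:
\begin{itemize}
\item \emph{Boundedness:} $0\lesssim\cD(\rho_n\fp\sigma_n)\lesssim D(\rho_n\fp\sigma_n)$.
\item \emph{Smoothing of the first argument:} $\rho_n\approx_c\tilde\rho_n$ implies $\cD(\rho_n\fp\sigma_n)\simeq\cD(\tilde\rho_n\fp\sigma_n)$.
\end{itemize}
Two elementary lemmas will be used repeatedly.

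\begin{lemma}[Blocking]\label{lem:block}
Suppose that an efficient test on $m\le\poly(n)$ copies accepts $\rho_n^{\otimes m}$ with probability $1-\negl(n)$ and $\sigma_n^{\otimes m}$ with probability $\beta$. If $\beta\le e^{-mr}$ with $0\le r\le\poly(n)$, then $\cD(\rho_n\fp\sigma_n)\gtrsim r$. If $\beta=0$, then $\cD(\rho_n\fp\sigma_n)=\infty$.
\end{lemma}
\begin{proof}
Run the test on $\lfloor n^k/m\rfloor$ disjoint blocks and accept if all runs accept. For large $k$ this uses at most $n^{2k}$ gates. The type I error is negligible. The exponent is at least $r(1-m/n^k)$, and it is infinite if $\beta=0$.
\end{proof}

\begin{lemma}[Nets]\label{lem:net}
For $\delta\le1/2$, the effects of complexity $G$ on a given number $q\le G$ of qubits have a $\delta$-net in operator norm consisting of at most $(G/\delta)^{O(G)}$ effects.
\end{lemma}
\begin{proof}
At most $3G$ qubits are involved. Choose the measured qubits and the positions of the gates, and take each gate from a $\delta/(2G)$-net of $U(4)$.
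\end{proof}

\section{Classical distributions}
The idea is to extract from a many-copy test a single-copy measurement with polynomially many outcomes that already achieves the same exponent. Such a measurement cannot tell $q_n$ from $\tilde q_n$.

\begin{theorem}[Classical smoothing of the second argument]\label{thm:classical}
Let $p_n,q_n,\tilde q_n$ be diagonal in the computational basis. Suppose that $q_n$ computationally dominates $p_n$, that $q_n\approx_c\tilde q_n$, and that $\|\tau_n-\zero\|_1$ is negligible. Then
\[
\cD(p_n\fp\tilde q_n)\simeq\cD(p_n\fp q_n)\simeq\cD(p_n\otimes\tau_n\fp q_n\otimes\tau_n).
\]
\end{theorem}
\begin{proof}
The distribution $\tilde q$ also computationally dominates $p$, so the roles of $q$ and $\tilde q$ are symmetric. A test can always ignore $\tau$. It therefore suffices to show that $\cD(p\otimes\tau\fp q\otimes\tau)\lesssim\cD(p\fp\tilde q)$.

Fix $k$ and $\ell$, and put $m=n^k$ and $\delta=1/(40m)$. Let $\Lambda$ be a test of complexity $n^{k\ell}$ that accepts $(p\otimes\tau)^{\otimes m}$ with probability at least $1/2$, and let $\beta$ be its type II error. Write $\Lambda_\tau(x)$ for its acceptance probability on the samples $x=(x_1,\dots,x_m)$. Write $\Lambda_\zero(x)$ for the same probability with $\tau$ replaced by $\zero$. The two differ negligibly, uniformly in $x$. Define
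\[
v_j(x_1,\dots,x_j)=\E_{x_{j+1},\dots,x_m\sim p}\,\Lambda_\zero(x),\qquad\text{so that}\qquad v_0\ge\tfrac12-\negl(n).
\]

\emph{Single-copy measurements.} For every history $h=(x_1,\dots,x_{j-1})$ there is a measurement $M_h$ of one sample, with outcome $y\in Y=\{0,1/T,\dots,1\}$, such that
\begin{equation}\label{eq:estimate}
\Pr\big[\,|y-v_j(h,x_j)|>\delta\ \big|\ x_j\big]\le2^{-n}\quad\text{for every }x_j.
\end{equation}
Here $T$ and the complexity of $M_h$ are bounded by one polynomial. Indeed, Hoeffding's inequality and a union bound over the $2^{\poly(n)}$ values of $x_j$ give $T=\poly(n)$ suffixes on which the average of $\Lambda_\zero$ is within $\delta/2$ of $v_j(h,x_j)$ for every $x_j$. Hard-wire these suffixes and $h$, run the test once for each suffix, and output the fraction of accepting runs. Hoeffding's inequality then gives Eq.~\eqref{eq:estimate}.

Let $P_h,Q_h,\tilde Q_h$ be the distributions of $y$ under $p,q,\tilde q$. Call $y$ \emph{heavy} if $P_h(y)\ge\delta/|Y|$. Computational domination and indistinguishability give
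\begin{equation}\label{eq:heavy}
Q_h(y)\ge\frac{P_h(y)}{2K},\qquad\tilde Q_h(y)\le(1+\delta)Q_h(y)\qquad\text{for heavy }y.
\end{equation}
This holds uniformly in $h$ and $y$, because the worst choice for each $n$ defines a non-uniform efficient test. Define the \emph{score} $L_h(y)=\log(P_h(y)/Q_h(y))$ for heavy $y$, and $L_h(y)=\log(\delta/|Y|)$ otherwise. Then
\begin{equation}\label{eq:score}
|L_h|\le b:=\log\frac{2K|Y|}{\delta}=O(\log n),\qquad \E_{\tilde Q_h}e^{L_h}\le1+2\delta .
\end{equation}
Let $\mu$ be the maximum of $\E_{P_h}L_h$ over histories of all lengths.

\emph{A test against $\tilde q$.} Take a maximizing $h$ and apply $M_h$ to each of $m'=n^{k'}$ samples. Round the scores down to multiples of $\delta$, and accept if their sum is at least $m'(\mu-2\delta)$. For large $k'$, this uses at most $m'^2$ gates, and its type I error tends to zero by Chebyshev's inequality. By Markov's inequality and Eq.~\eqref{eq:score}, its type II error is at most $e^{-m'(\mu-4\delta)}$. Hence
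\begin{equation}\label{eq:cl-lower}
\cD(p\fp\tilde q)\ge\mu-4\delta .
\end{equation}

\emph{A lower bound on $\beta$.} Generate $x_1,\dots,x_m$ by the following auxiliary process. Given the history $h$, draw $y_j\sim P_h$ and abort if $y_j$ is not heavy. Otherwise draw $x_j$ with probability $q(x_j)M_h(y_j|x_j)/Q_h(y_j)$. Set $v_j=0$ from an abort onwards.

A step aborts with probability at most $\delta$. Given a heavy $y_j$, Eqs.~\eqref{eq:estimate} and~\eqref{eq:heavy} show that $|y_j-v_j|>\delta$ has probability at most $2^{-n}/Q_h(y_j)\le\delta$. Consequently
\[
\E[v_j\mid h]\ge\E_{P_h}[y]-3\delta\ge v_{j-1}(h)-5\delta,
\]
and thus $\E v_m\ge3/8-\negl(n)$.

The centered scores $L_h(y_j)-\E_{P_h}L_h$, set to zero in the steps after an abort, are martingale differences with conditional variance at most $b^2$. By Chebyshev's inequality, the probability that the process completes with total score above $m\mu+4b\sqrt m$ is at most $1/16$. Call the other completed runs \emph{good}. The expectation of $\Lambda_\tau(x)$ restricted to good runs is then at least $5/16-\negl(n)\ge1/4$. A completed run has probability
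\[
\exp\Big(\sum_jL_{h_j}(y_j)\Big)\prod_jq(x_j)M_{h_j}(y_j|x_j),\qquad h_j=(x_1,\dots,x_{j-1}).
\]
Summing over good runs gives $1/4\le e^{m\mu+4b\sqrt m}\beta$. Together with Eq.~\eqref{eq:cl-lower}, this yields
\[
-\frac1m\log\beta\le\mu+\frac{4b}{\sqrt m}+\frac{\log4}{m}\le\cD(p\fp\tilde q)+n^{-k/3}.
\]
This bounds $R_{\epsilon,\ell,k}$ for all $\epsilon\le1/2$. Taking the limits in Eq.~\eqref{eq:def} completes the proof.
\end{proof}

\section{A computational superselection rule}
We call the output of the isometry~\eqref{eq:V} a \emph{mode}. Its first qubit is the \emph{flag}, and the other $n$ qubits are the \emph{payload}. For an effect $\Lambda$ on $m$ modes, write
\[
\hat\Lambda=(V^{\otimes m})^\dagger\Lambda V^{\otimes m}
\]
for the induced effect on $m$ qubits. It would not be enough to show that the entries $\bra{1^m}\hat\Lambda\ket x$ with $x\neq1^m$ are negligible, since exponentially many of them enter the type II error. We need a negligible factor for each missing copy of $\psi_n$.

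\begin{lemma}[Multiplicative no-cloning]\label{lem:clone}
Let $B=\lfloor2^{n/16}\rfloor$. For every large $n$ there is an $n$-qubit state $\psi_n$ such that, for all $m\le B$, all effects $\Lambda$ of complexity $B$ on $m$ modes and all $x\in\{0,1\}^m$ with $z\ge1$ zeros,
\[
|\bra{1^m}\hat\Lambda\ket x|\le2^{-nz/4}.
\]
\end{lemma}
\begin{proof}
Let $d=2^n$ and let $\psi$ be Haar-random. For fixed $m$, $\Lambda$ and $x$, the matrix element has the form
\[
f(\psi)=\bra{\psi}^{\otimes m}C\ket{\psi}^{\otimes(m-z)},
\]
where $C$ is a contraction that does not depend on $\psi$. Let $S_j$ be the projector onto the symmetric subspace of $(\mathbb C^d)^{\otimes j}$, and let $d_j=\binom{d+j-1}{j}$ be its rank. We have $\proj\psi^{\otimes j}\le S_j$ and $\E\proj\psi^{\otimes j}=S_j/d_j$. As in Ref.~\cite{werner}, it follows for every integer $t\ge1$ that
\begin{equation}
\E|f|^{2t}\le\frac{\Tr\big[S_{mt}\,C^{\otimes t}S_{(m-z)t}(C^\dagger)^{\otimes t}\big]}{d_{mt}}\le\frac{d_{(m-z)t}}{d_{mt}}\le\Big(\frac{mt}{d}\Big)^{zt}.
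\end{equation}
The last step uses $d_{j-1}/d_j=j/(d+j-1)\le j/d$. Choose $t=B^3$, so that $mt\le d^{1/4}$. Markov's inequality gives
\[
\Pr\big[|f|>\tfrac12d^{-z/4}\big]\le4^td^{-zt/4}<e^{-t}.
\]
For each $m$, take a net of precision $d^{-B}$ from Lemma~\ref{lem:net} with $G=(n+1)B$. The number of triples $(m,\Lambda,x)$ with $\Lambda$ in the net is $e^{O(n^2B^2)}\le e^t$. Hence some $\psi$ satisfies $|f|\le\frac12d^{-z/4}$ for all these triples. Since $d^{-B}\le\frac12d^{-z/4}$, the claim follows for every $\Lambda$.
\end{proof}

We fix these states $\psi_n$ in Eq.~\eqref{eq:V}. They do not depend on $\sigma_*$.

\begin{proposition}[Value without a catalyst]\label{prop:value}
For the pair~\eqref{eq:pair} and every efficient test $\Lambda$ on $m\le\poly(n)$ copies,
\begin{equation}\label{eq:pseudo}
\Tr[\Lambda\rho_n^{\otimes m}]\le F^{-m}\Tr[\Lambda\sigma_n^{\otimes m}]+\negl(n).
\end{equation}
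In particular, $\sigma_n$ computationally dominates $\rho_n$, and $\cD(\rho_n\fp\sigma_n)\simeq-\log F$.
\end{proposition}
\begin{proof}
Put $\ket u=\sigma_*\ket1/F=\ket1+a\ket0$, where $a$ is a constant. The Cauchy--Schwarz inequality gives $\sigma_*\ge F\proj u$. Let $P=\bra{1^m}\hat\Lambda\ket{1^m}=\Tr[\Lambda\rho^{\otimes m}]$. Expanding $\ket{u^{\otimes m}}$ in the computational basis and using Lemma~\ref{lem:clone}, we get
\[
\big|\bra{1^m}\hat\Lambda\ket{u^{\otimes m}}-P\big|\le(1+|a|2^{-n/4})^m-1=:\xi,
\]
which is negligible. The expectation of $\hat\Lambda$ in the vector $\ket{u^{\otimes m}}-\ket{1^m}$ is non-negative. Therefore
\[
F^{-m}\Tr[\Lambda\sigma^{\otimes m}]\ge\bra{u^{\otimes m}}\hat\Lambda\ket{u^{\otimes m}}\ge2\operatorname{Re}\bra{1^m}\hat\Lambda\ket{u^{\otimes m}}-P\ge P-2\xi .
\]
This is Eq.~\eqref{eq:pseudo}. For $\epsilon\le1/2$ it gives $R_{\epsilon,\ell,k}\le-\log F+n^{-k}\log4$. Conversely, accepting if all flags read $1$ has type I error $0$ and type II error $F^m$.
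\end{proof}

\begin{corollary}[Smoothing is incomplete]\label{cor:incomplete}
For the pair~\eqref{eq:pair}, every $\tilde\rho_n\approx_c\rho_n$ satisfies $D(\tilde\rho_n\fp\sigma_n)\gtrsim D_*$.
\end{corollary}
\begin{proof}
If $D(\tilde\rho\fp\sigma)$ is finite, then $\tilde\rho$ is supported on the range of $V$. Its flag reads $0$ with negligible probability, so $V^\dagger\tilde\rho V$ is negligibly close to $\proj1$. For invertible $\sigma_*$, the claim follows because $\log\sigma_*$ is bounded and the entropy of $\tilde\rho$ is negligible. For pure $\sigma_*$, finiteness forces $\tilde\rho=\sigma$. This is impossible for large $n$, since $F<1$.
\end{proof}

\section{Negligible catalysts}
We now implement a nearly optimal unrestricted test using only interference between branches that contain the same number of copies of $\psi_n$. The circuit depends neither on $\psi_n$ nor on $\sigma_*$. All information about them is stored in the negligible part of the catalyst.

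\begin{theorem}[Negligible catalysts]\label{thm:catalyst}
For the pair~\eqref{eq:pair} and every integer $c\ge1$, there is a pure state $\tau_n$ on $\poly(n)$ qubits, with $\|\tau_n-\zero\|_1\le e^{-n^c}$ for large $n$, such that both $\cD(\rho_n\otimes\tau_n\fp\sigma_n\otimes\tau_n)$ and $\cD(\rho_n\otimes\zero\fp\sigma_n\otimes\tau_n)$ are $\gtrsim D_*-n^{-c}$. If $\sigma_*$ is pure, both are infinite.
\end{theorem}
\begin{proof}
\emph{The target test.} Let $m=n^{3c+1}$. If $\sigma_*$ is invertible, put $\beta=e^{-m(D_*-n^{-c})}$. If it is pure, put $\beta=0$. Let $\Pi$ be the projector onto the eigenspaces of $\sigma_*^{\otimes m}$ with eigenvalue at most $\beta$. Then
\begin{equation}\label{eq:nu}
\nu:=1-\bra{1^m}\Pi\ket{1^m}\le e^{-\kappa n^{c+1}}
\end{equation}
for some $\kappa>0$ that depends only on $\sigma_*$. In the pure case this holds because $\nu=F^m$. In the invertible case it is Hoeffding's inequality, since measuring $-\log\sigma_*$ in the state $\ket1$ gives a bounded random variable with mean $D_*$.

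The vector $\Pi\ket{1^m}$ is permutation invariant. Let $\ket{W_z}$ be the normalized uniform superposition of the $m$-bit strings with $z$ zeros. We can then write
\[
\ket\phi:=\frac{\Pi\ket{1^m}}{1-\nu}=\ket{1^m}+\sum_{z=1}^ma_z\ket{W_z},\qquad\sum_{z=1}^m|a_z|^2=\frac\nu{1-\nu}.
\]
By construction, $\bra\phi\sigma_*^{\otimes m}\ket\phi\le\beta\|\phi\|^2$.

\emph{The catalyst.} Define $\ket\tau=V^{\otimes m}\ket\theta$, where
\begin{equation}
\ket\theta=\frac1Z\Big(\ket{0^m}+2^n\sum_{z=1}^m\overline{a_z}\,\ket{1^z0^{m-z}}\Big),\qquad Z^2=1+\frac{4^n\nu}{1-\nu}\ge\|\phi\|^2 .
\end{equation}
The vector $V^{\otimes m}\ket{0^m}$ is the all-zero state. Hence $\|\tau-\zero\|_1=2\sqrt{1-Z^{-2}}\le e^{-n^c}$ by Eq.~\eqref{eq:nu}.

\emph{The circuit.} The test acts on $m$ data modes and on the $m$ modes of one catalyst. It ignores the other copies of $\tau$. Consider the following unit vector on the $2m$ flags:
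\begin{equation}
\ket\Phi=\frac1N\Big(\ket{1^m}\ket{0^m}+2^{-n}\sum_{z=1}^m\ket{W_z}\ket{1^z0^{m-z}}\Big),\qquad N^2=1+m4^{-n}.
\end{equation}
Every string that occurs in $\Phi$ has weight exactly $m$.

The Schmidt rank of $\Phi$ across each cut of the line of flags is at most $m+1$. For a cut in the first half, the left part lies in the symmetric subspace. For a cut in the second half, the right part is spanned by at most $m+1$ strings. Thus $\Phi$ can be generated by $O(m)$ unitaries on $O(\log m)$ qubits each~\cite{mps}, and therefore exactly by $\poly(m)$ two-qubit gates. Running this circuit backwards measures $\proj\Phi$.

Let $U$ permute the payloads, controlled on the flags, so that the payloads whose flag is $1$ come first. The flags are not moved. This unitary is efficient: compute a list of transpositions from the flags, apply controlled swaps, and uncompute the list. It satisfies
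\[
UV^{\otimes2m}\ket x=\ket x\otimes\ket\psi^{\otimes|x|}\ket{0^n}^{\otimes(2m-|x|)}.
\]
Our test is $\Lambda=U^\dagger(\proj\Phi\otimes\I)U$. The payload state is the same for all strings of weight $m$, so $\hat\Lambda=\proj\Phi$.

\emph{The errors.} The factors $2^n$ and $2^{-n}$ cancel in the contraction with the catalyst:
\[
(\I\otimes\bra\theta)\ket\Phi=\frac{\ket\phi}{NZ}.
\]
The test therefore accepts $\rho^{\otimes m}\otimes\tau$ with probability $(NZ)^{-2}$, and it accepts $\rho^{\otimes m}\otimes\zero$ with probability $N^{-2}$. Both are $1-\negl(n)$. It accepts $\sigma^{\otimes m}\otimes\tau$ with probability
\[
\frac{\bra\phi\sigma_*^{\otimes m}\ket\phi}{N^2Z^2}\le\beta .
\]
Lemma~\ref{lem:block} completes the proof.
\end{proof}

The distance $e^{-n^c}$ cannot be improved to $e^{-n^{\omega(1)}}$. A perturbation of that size changes the type II error on $m\le\poly(n)$ copies by $o(F^m)$, so by Eq.~\eqref{eq:pseudo} the exponent stays at $-\log F$. The next theorem bounds the size of the jump.

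\begin{theorem}[Ceiling for negligible perturbations]\label{thm:ceiling}
If $\rho_n\le K\sigma_n$ with $K\le\poly(n)$ and $\|\sigma_n-\tilde\sigma_n\|_1$ is negligible, then $\cD(\rho_n\fp\tilde\sigma_n)\lesssim D(\rho_n\fp\sigma_n)$.
\end{theorem}
\begin{proof}
Write $\rho=\sigma^{1/2}X\sigma^{1/2}$ with $0\le X\le K\I$. The Powers--St{\o}rmer inequality $\|\sigma^{1/2}-\tilde\sigma^{1/2}\|_2^2\le\|\sigma-\tilde\sigma\|_1$ and H\"older's inequality give
\[
\|\rho-\tilde\sigma^{1/2}X\tilde\sigma^{1/2}\|_1\le2K\|\sigma-\tilde\sigma\|_1^{1/2}.
\]
Normalizing $\tilde\sigma^{1/2}X\tilde\sigma^{1/2}$ thus yields a state $\tilde\rho\le2K\tilde\sigma$ for which $\zeta:=\max\{\|\rho-\tilde\rho\|_1,\|\sigma-\tilde\sigma\|_1\}$ is negligible. Frenkel's formula~\cite{frenkel}, in the form of Ref.~\cite{ht}, reads
\[
D(\rho\fp\sigma)=\int_1^\infty\Big(\frac{\Tr(\rho-\gamma\sigma)_+}{\gamma}+\frac{\Tr(\sigma-\gamma\rho)_+}{\gamma^2}\Big)\,\mathrm d\gamma .
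\]
When $(\rho,\sigma)$ is replaced by $(\tilde\rho,\tilde\sigma)$, each numerator changes by at most $\min\{1,2\gamma\zeta\}\le\sqrt{2\gamma\zeta}$. The first numerator vanishes for both pairs when $\gamma\ge2K$. Hence
\[
|D(\tilde\rho\fp\tilde\sigma)-D(\rho\fp\sigma)|\le4K\zeta+2\sqrt{2\zeta},
\]
which is negligible. Smoothing of the first argument and boundedness now give
\[
\cD(\rho\fp\tilde\sigma)\simeq\cD(\tilde\rho\fp\tilde\sigma)\lesssim D(\tilde\rho\fp\tilde\sigma)\simeq D(\rho\fp\sigma).\qedhere
\]
\end{proof}

\section{An infinite jump from learning parity with noise}
We use the following form of the \emph{LPN assumption}. Let $t\in\mathbb F_2^n$ be uniform. Then polynomially many samples $(a,\langle a,t\rangle+e)$, with $a$ uniform and $\Pr[e=1]=1/20$, are indistinguishable from uniform samples for non-uniform polynomial-size quantum circuits.

\subsection*{Construction}
Draw a key $s\in\mathbb F_2^n$, a bit $b$ and a matrix $A\in\mathbb F_2^{10n\times n}$ uniformly. Draw $e\in\mathbb F_2^{10n}$ with independent entries of mean $1/20$. With $\mathbf 1$ the all-ones vector, put
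\[
y=As+e+b\mathbf 1 .
\]
We condition on two events: that $|e|\le n$, and that $|As'+b'\mathbf 1|>2n$ for all $(s',b')\ne(0,0)$. By Hoeffding's inequality, they fail with probability at most $e^{-n/20}$ and $2^{n+1}e^{-9n/5}$, respectively. After the conditioning, the triangle inequality shows that
\begin{equation}\label{eq:unique}
|y+As'+b'\mathbf 1|\le n\quad\Longleftrightarrow\quad(s',b')=(s,b).
\end{equation}

Given $n$-qubit states $\psi_{i,0},\psi_{i,1}$ for $i=1,\dots,n$, we encode the key as
\[
\ket{\Psi_s}=\bigotimes_{i=1}^n\big(\ket{\psi_{i,s_i}}\ket{\psi_{i,1+s_i}}\big)^{\otimes3n}.
\]
We call the two members of each pair its \emph{left} and \emph{right} register. Finally, define
\begin{equation}\label{eq:lpnstates}
\begin{gathered}
\tilde\sigma_n=\E\big[\proj{\Psi_s}\otimes\proj{A,y}\otimes\proj b\big],\\
\sigma_n=\chi_n\otimes\frac\I2,\qquad\rho_n=\chi_n\otimes\proj+,
\end{gathered}
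\end{equation}
where $\chi_n$ is obtained from $\tilde\sigma_n$ by tracing out the last qubit. Then $\rho_n\le2\sigma_n$ and $\tilde\sigma_n\le2\sigma_n$.

\begin{lemma}[A key hidden from non-uniform circuits]\label{lem:hide}
Under the LPN assumption, the states $\psi_{i,a}$ can be chosen so that $\sigma_n\approx_c\tilde\sigma_n$ and $|\langle\psi_{i,0}|\psi_{i,1}\rangle|^2\le1/2$ for all $i$.
\end{lemma}
\begin{proof}
Draw the $2n$ states independently from the Haar measure. For a test $\Lambda$ on $m$ copies, put $f_\Lambda=\Tr[\Lambda(\tilde\sigma^{\otimes m}-\sigma^{\otimes m})]$.

\emph{The mean is negligible.} Let $\Lambda$ be efficient and $m\le\poly(n)$. We may drop the conditioning at negligible cost. Let $s^{(j)}$ be the key of copy $j$, and let $t\in\mathbb F_2^n$ be uniform and independent of everything else. Relabeling $\psi_{i,a}$ as $\psi_{i,a+t_i}$ preserves the Haar measure. It turns $\Psi_{s^{(j)}}$ into $\Psi_{r^{(j)}}$, where $r^{(j)}=s^{(j)}+t$. The strings $t,r^{(1)},\dots,r^{(m)}$ are independent and uniform. On average, copy $j$ therefore consists of $\Psi_{r^{(j)}}$, the matrix $A_j$, the string
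\[
y_j=(A_jt+e_j)+A_jr^{(j)}+b_j\mathbf 1
\]
and a last qubit. This qubit holds $b_j$ in the case of $\tilde\sigma$, and a fresh uniform bit in the case of $\sigma$.

An efficient circuit can generate either input, up to negligible error, from the LPN samples $(A_j,A_jt+e_j)$. It draws the $r^{(j)}$ and the $b_j$ itself. It needs $T=3nm$ copies of each Haar-random state, and $T$ copies of a phase state with $2T$-wise independent signs reproduce these to trace distance $O(T^2/2^n)$~\cite{bs}. If the LPN samples are replaced by uniform samples, the strings $y_j$ become independent of the bits $b_j$, and the two inputs coincide. Hence $\E f_\Lambda$ is negligible.

\emph{All tests are close to their mean.} L\'evy's lemma (see Ref.~\cite{mele}) states that an $L$-Lipschitz function of a Haar-random unit vector in $\mathbb C^d$ deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-\Omega(d\epsilon^2/L^2))$. The function $f_\Lambda$ is $O(nm)$-Lipschitz in each of the $2n$ vectors, and so are its partial averages. Revealing the vectors one at a time gives
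\[
\Pr\big[|f_\Lambda-\E f_\Lambda|>2^{-n/4}\big]\le4n\exp\Big(-\Omega\Big(\frac{2^{n/2}}{n^4m^2}\Big)\Big).
\]
Let $B=\lfloor2^{n/16}\rfloor$. By Lemma~\ref{lem:net}, the tests of complexity $B$ on at most $B$ copies have a $2^{-n}$-net of size $e^{B\poly(n)}$. A union bound shows that, with probability $1-o(1)$, all these tests satisfy $|f_\Lambda-\E f_\Lambda|=O(2^{-n/4})$. The overlap condition also holds with probability $1-o(1)$, since each squared overlap has mean $2^{-n}$. We fix states with both properties.
\end{proof}

\subsection*{A test without type II error}

\begin{theorem}[Infinite jump under domination]\label{thm:lpn}
Under the LPN assumption, the states~\eqref{eq:lpnstates}, chosen as in Lemma~\ref{lem:hide}, satisfy $\rho_n\le2\sigma_n$ and $\sigma_n\approx_c\tilde\sigma_n$, and
\[
\cD(\rho_n\fp\sigma_n)\simeq D(\rho_n\fp\sigma_n)=\log2,\qquad\cD(\rho_n\fp\tilde\sigma_n)=\infty .
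\]
\end{theorem}
\begin{proof}
The first value follows from $\rho\le2\sigma$ and from measuring the last qubit in the basis $\ket\pm$. For the second, we construct a test on $m=4n$ copies. Both $\rho^{\otimes m}$ and $\tilde\sigma^{\otimes m}$ are mixtures over the same variables $(s^{(j)},b_j,A_j,e_j)_{j\le m}$, and we fix their values. The $m$ last qubits are then in the state $\ket{+}^{\otimes m}$ or $\ket{\mathbf b}=\ket{b_1\dots b_m}$, respectively.

\emph{Step 1: the differences of the keys.} For each $j<m$ and each $i$, perform $n$ swap tests between left registers of copy $j$ and left registers of copy $j+1$. Also perform $n$ swap tests between left registers of copy $j$ and right registers of copy $j+1$. All these registers belong to position $i$, and none is used twice. An antisymmetric outcome of the first kind proves that $s^{(j)}_i\ne s^{(j+1)}_i$. One of the second kind proves that $s^{(j)}_i=s^{(j+1)}_i$.

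Reject if some pair $(i,j)$ has no antisymmetric outcome. Each swap test between two different states is antisymmetric with probability at least $1/4$, so rejection has probability at most $mn(3/4)^n$. Otherwise, we know all the differences $\Delta_j=s^{(j)}+s^{(1)}$ with certainty.

Call a guess $w\in\mathbb F_2^n$ \emph{valid} if for every $j$ there is a bit $b_j(w)$ with
\[
|y_j+A_j(w+\Delta_j)+b_j(w)\mathbf 1|\le n .
\]
Validity and these bits can be computed efficiently. By Eq.~\eqref{eq:unique}, the only valid guess is $w=s^{(1)}$, and it yields the string $\mathbf b$.

\emph{Step 2: cancellation.} We define two circuits on the $m$ last qubits, an $n$-qubit guess register and one marker qubit. The guess register and the marker start in zero. The circuit $U_0$ applies Hadamard gates to the $m$ last qubits. The circuit $U_1$ first applies Hadamard gates to the guess register. If the guess is invalid, it flips the marker. If the guess is valid, it adds $(b_1(w),\dots,b_m(w))$ to the last qubits. It then uncomputes its workspace and applies Hadamard gates to the guess register again.

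When all three registers are projected onto zero, the two circuits act on the last qubits as the functionals $\bra+^{\otimes m}$ and $2^{-n}\bra{\mathbf b}$. Prepare a control qubit in $\sqrt{1-\gamma}\ket0+\sqrt\gamma\ket1$, where
\[
\frac\gamma{1-\gamma}=2^{n-m/2}=2^{-n},
\]
and apply $U_0$ or $U_1$ according to its value. Accept if the three registers read zero and the control is found in $\sqrt{1-\gamma}\ket0-\sqrt\gamma\ket1$. The amplitude for acceptance is given by the functional
\begin{equation}
(1-\gamma)\Big(\bra+^{\otimes m}-2^{-m/2}\bra{\mathbf b}\Big).
\end{equation}
It vanishes on $\ket{\mathbf b}$ and equals $(1-\gamma)(1-2^{-m})$ on $\ket+^{\otimes m}$. The test thus has negligible type I error and no type II error. Lemma~\ref{lem:block} completes the proof.
\end{proof}

For the last corollary, recall the computational two-outcome measured R\'enyi divergence $\cD^{(2)}_\alpha$ of Ref.~\cite{meyer}. One maximizes $\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha}$ over the outcome distributions $P,Q$ of two-outcome measurements of complexity $n^{k\ell}$ on $n^k$ copies. One then divides by $n^k$ and takes the limits in $k$ and $\ell$ as in Eq.~\eqref{eq:def}.

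\begin{corollary}[Dephasing and R\'enyi divergences]\label{cor:renyi}
Under the LPN assumption, the states of Theorem~\ref{thm:lpn} have the following properties.
\begin{enumerate}
\item[(i)] The dephasing $\mathcal P$ of the last qubit fixes $\tilde\sigma_n$, and $\cD(\mathcal P[\rho_n]\fp\tilde\sigma_n)\simeq0$, while $\cD(\rho_n\fp\tilde\sigma_n)=\infty$.
\item[(ii)] We have $\tilde\sigma_n\le2\sigma_n$ and $\cD(\tilde\sigma_n\fp\sigma_n)\simeq0$, while $\cD^{(2)}_\alpha(\tilde\sigma_n\fp\sigma_n)\simeq\log2$ for every $\alpha>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\mathcal P[\rho]=\sigma\approx_c\tilde\sigma$, so both zero values follow from smoothing of the first argument and boundedness. The inequality $\tilde\sigma\le2\sigma$ bounds every measured R\'enyi divergence by $\log2$ per copy.

For the lower bound, run Step 1 on $m=n^k$ copies and pick $w$ uniformly at random. Accept if $w$ is valid and the last qubits read $(b_1(w),\dots,b_m(w))$. This test accepts $\tilde\sigma^{\otimes m}$ with probability $P\ge2^{-n-1}$, and it accepts $\sigma^{\otimes m}$ with probability $2^{-m}P$. The R\'enyi divergence per copy is therefore at least
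\[
\frac{\log\big(P^\alpha(2^{-m}P)^{1-\alpha}\big)}{m(\alpha-1)}\ge\log2-\frac{(n+1)\log2}{(\alpha-1)n^k}.
\]
Letting $k\to\infty$ proves the claim.
\end{proof}

\end{document}
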